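\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title{On discrimination between close distribution tails under strong Gaussian dependence.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given the $(k+1)$th largest of $n$ i.i.d. observations, the $k$ larger ones form an independent sample from the tail. We prove that this remains true asymptotically, in total variation, for monotone transforms of any stationary Gaussian sequence with correlations $r_j\to0$, provided $k=n^{o(1)}$ and $k\rho_n^2+k\rho_n/\ln n\to0$, where $\rho_n=\sup_{j\ge\sqrt n}|r_j|$. Berman's condition is not assumed. For positive, logarithmically decreasing correlations the bound on $k$ is also necessary. For such correlations we find exactly when the Hill-like test with $k=n^{o(1)}$ can both keep its null limit and detect logarithmically close tails.
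\end{abstract}

\section{Introduction. Main result.}

Tests that discriminate between close distribution tails are built from the $k$ highest order statistics of a sample, see \cite{R17}, \cite{R22}, \cite{R23}. For independent observations their theory rests on one fact (\cite{HF}, Lemma 3.4.1; Lemma 1 in \cite{R17}): given $X_{(n-k)}=q$, the observations above $q$ are distributed as an independent sample from the tail beyond $q$. No domain of attraction is needed for it. We ask for how many order statistics this fact survives when the observations are monotone functions of strongly dependent Gaussian variables.

The extremes of a stationary Gaussian sequence behave as independent ones under Berman's condition $r_n\ln n\to0$, see \cite{Berman}, \cite{LLR} and, for rates and extensions, \cite{Rootzen}, \cite{IRZZ}, \cite{Piterbarg}. Without this condition the limit law of the maximum can change \cite{MY}. If the correlations are regular enough, a random normalization restores the Gumbel law \cite{McC}. Statistics of a growing number of extremes have been studied under mixing conditions \cite{Hsing}, \cite{Drees}, for stochastic volatility models with long memory \cite{KS}, and for linear processes with power decay of the coefficients \cite{SOS}. The theorem below deals with all statistics at once and allows arbitrarily slow and irregular decay of correlations.

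For each $n$ let $Z=(Z_1,\ldots,Z_n)$ be a centered Gaussian vector with unit variances and correlation matrix $\Sigma=(r_{ij})$, which may depend on $n$. We observe $X_i=F^{\leftarrow}(\Phi(Z_i))$, where $F$ is a continuous distribution function. Let $X_{(1)}\le\ldots\le X_{(n)}$ be the order statistics. Write $\overline F=1-F$ and $N_n(\varepsilon)=\max_i\#\{j:|r_{ij}|>\varepsilon\}$.

\begin{definition}
The condition $M(\rho_n)$ holds if $\sup_n\max_{i\ne j}|r_{ij}|<1$, if $\sup_nN_n(\varepsilon)<\infty$ for every $\varepsilon>0$, and if $N_n(\rho_n)\le n^{1-\theta}$ for some $\theta>0$ and all large $n$.
\end{definition}

Every stationary sequence with correlations $r_j\to0$ satisfies $M(\rho_n)$ with $\rho_n=\sup_{j\ge\sqrt n}|r_j|$. So does every array with $\max_{i\ne j}|r_{ij}|\le\rho_n<1$ and $\rho_n\to0$, even if $\Sigma$ is singular.

\begin{definition}
Given $X_{(n-k)}=q$, let $X_1^*,\ldots,X_k^*$ be independent with the distribution function $F_q(x)=1-\overline F(x)/\overline F(q)$, $x>q$. Denote by $\Delta_{k,n}$ the total variation distance between the laws of
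\[
(X_{(n-k)},X_{(n-k+1)},\ldots,X_{(n)})\quad\text{and}\quad(X_{(n-k)},X^*_{(1)},\ldots,X^*_{(k)}).
\]
\end{definition}

The distance $\Delta_{k,n}$ does not depend on $F$, and it vanishes for independent observations. Our main result is the following.

\begin{theorem}\label{T1}
Let $M(\rho_n)$ hold and let $1\le k=k_n=n^{o(1)}$. If
\begin{equation}\label{main}
k\rho_n^2+\frac{k\rho_n}{\ln n}\to0,
\end{equation}
then $\Delta_{k,n}\to0$.
\end{theorem}

Thus every procedure based on the $k+1$ highest observations and calibrated conditionally on $X_{(n-k)}$ keeps its level asymptotically, uniformly in $F$. The correlations need not be estimated. For every stationary sequence with $r_j\to0$ the theorem applies with some $k_n\to\infty$. It makes no claim about the law of the threshold $X_{(n-k)}$, or about $k$ growing as a power of $n$.

Neither term in \eqref{main} can be improved.

\begin{definition}
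The correlations of a stationary sequence are called slowly decreasing if $r_j>0$ for all $j$, $r_j\to0$, and $\sup_{j\ge\sqrt n}r_j\le C\min_{j\le n}r_j$ for some $C$ and all $n$.
\end{definition}

Fix a continuous $F_0$ with infinite right endpoint. For the hypothesis $H_0:F=F_0$, Rodionov \cite{R17} introduced the Hill-like statistic
\[
R_{k,n}=\ln\overline{F_0}(X_{(n-k)})-\frac1k\sum_{i=n-k+1}^n\ln\overline{F_0}(X_{(i)})
\]
and proved, for independent observations and $k\to\infty$, that
\begin{equation}\label{clt}
\sqrt k\,(R_{k,n}-1)\xrightarrow{d}N(0,1)\quad\text{under }H_0 .
\end{equation}

\begin{theorem}\label{T2}
Let $Z$ be stationary with slowly decreasing correlations.
\begin{enumerate}
\item[\bf(i)] For any sequence $1\le k<n$, $\Delta_{k,n}\to0$ if and only if $kr_n^2+kr_n/\ln n\to0$.
\item[\bf(ii)] Let also $\liminf r_n\ln n>0$, $k\to\infty$ and $k=n^{o(1)}$. Then \eqref{clt} holds if and only if $kr_n^2\to0$.
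\end{enumerate}
\end{theorem}

For example, $r_j=(\ln(e+j))^{-\beta}$, $\beta>0$, is a correlation sequence by P\'olya's criterion. Here $\Delta_{k,n}\to0$ exactly when $k=o((\ln n)^{2\beta})$ for $\beta\le1$, and exactly when $k=o((\ln n)^{1+\beta})$ for $\beta\ge1$.

We now turn to the alternatives of \cite{R17}.

\begin{definition}
The condition $B(F,G)$, respectively $C(F,G)$, holds if for some $\varepsilon\in(0,1)$ the function $\overline G/\overline F^{\,1-\varepsilon}$, respectively $\overline G/(\overline F(-\ln\overline F)^{\varepsilon})$, is eventually nondecreasing.
\end{definition}

Both alternatives consist of continuous $F$ with infinite right endpoint. The alternative $H_1$ requires $B(F_0,F)$ or $B(F,F_0)$. The alternative $H_1'$ requires $C(F_0,F)$ or $C(F,F_0)$, and also $\overline F\le\overline{F_0}^{\,b}$ eventually, for some $b>0$. The test is consistent against $F$ if $\sqrt k\,|R_{k,n}-1|\to\infty$ in probability under $F$.

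\begin{theorem}\label{T3}
\begin{enumerate}
\item[\bf(i)] Let the conditions of Theorem \ref{T1} hold and $k\to\infty$. Then \eqref{clt} holds, and the test is consistent against each $F$ in $H_1$. If $k/\ln^2n\to\infty$, it is also consistent against each $F$ in $H_1'$.
\item[\bf(ii)] Let $Z$ be stationary with slowly decreasing correlations. There is a sequence $k\to\infty$, $k=n^{o(1)}$, for which \eqref{clt} holds and the test is consistent against each $F$ in $H_1'$, if and only if $r_n\ln n\to0$.
\end{enumerate}
\end{theorem}

To prove Theorem \ref{T1} we regard $Z$ as the endpoint of a Brownian motion and stop shortly before the end. The coordinates that can still reach the top turn out to have a correlation matrix bounded below by $I/2$, although there may be far more than $1/\rho_n$ of them (Proposition \ref{P1}). Hence independent noise can be split off their last increments, and the exceedances are nearly a mixed Poisson process. Integration by parts determines the shape of its intensity with accuracy $o(k^{-1/2})$ (Proposition \ref{P2}).

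Several tools come from elsewhere. The study of extremes through a small Gaussian perturbation follows \cite{AC}, \cite{BL}. Invertibility of submatrices chosen by independent or uniform sampling is treated in \cite{BT}, \cite{Tropp}. Our submatrix is chosen by the field itself, so we follow a trace along a martingale, as in \cite{Eldan}. We also use the tensor power argument of \cite{Welch}, \cite{Alon}. Lemma \ref{L2} is a variant of a bound in \cite{Roos}, proved by the method of \cite{ZH}.

\section{Auxiliary results and proofs.}

\subsection{Auxiliary results.}

Below $c,C$ are positive constants independent of $n$, inequalities are asserted for large $n$, and ``w.h.p.'' means with probability tending to one. We write $\varphi_t$ for the density of $N(0,t)$ and $h=\varphi_1/\bPhi$, so that $z<h(z)<z+1/z$ for $z>0$. For symmetric matrices $\preceq$ is the positive semidefinite order, $\circ$ is the entrywise product, and $\|\cdot\|_q$ is the Schatten norm.

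Put $T_i=-\ln\bPhi(Z_i)=-\ln\overline F(X_i)$, $\tau=T_{(n-k)}$ and $E_j=j(T_{(n-j+1)}-T_{(n-j)})$. By R\'enyi's representation, $\Delta_{k,n}$ is the distance between the law of $(\tau,E_1,\ldots,E_k)$ and $\mathcal L(\tau)\otimes\mathrm{Exp}(1)^{\otimes k}$. It is at most twice the distance from that law to any law of the form $\mu\otimes\mathrm{Exp}(1)^{\otimes k}$. In particular,
\begin{equation}\label{mono}
\Delta_{k,n}\le2\Delta_{k',n},\qquad k\le k'.
\end{equation}

\begin{lemma}\label{L1}
{\bf(i)} (\cite{CDP}, Theorem 1) If a Gaussian vector $(\zeta_1,\ldots,\zeta_j)$ has correlation matrix $\preceq pI$, then $\E\prod f_i(\zeta_i)\le\prod(\E f_i(\zeta_i)^p)^{1/p}$ for measurable $f_i\ge0$.

{\bf(ii)} (\cite{Nualart}, Section 1.3) Let $\omega$ be a standard Gaussian vector. Let $V(\omega)$ be a locally Lipschitz vector field such that $V$ and its Jacobian matrix $\nabla V$ grow at most polynomially. Put $\delta(V)=\langle\omega,V\rangle-\operatorname{div}V$. Then for Lipschitz $f$
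\[
\E[\delta(V)f]=\E\langle V,\nabla f\rangle,\qquad \E\,\delta(V)^2=\E|V|^2+\E\tr\big((\nabla V)^2\big).
\]
\end{lemma}

\begin{lemma}\label{L2}
Consider finitely many independent points with densities $f_i$, and let $\nu$ be a positive continuous function on a compact interval $\mathcal I$. Put
\[
\alpha=\sum_i\int_{\mathcal I}\frac{f_i^2}{\nu},\qquad\beta=\int_{\mathcal I}\frac{(\sum_if_i-\nu)^2}{\nu}.
\]
If $\alpha<1/2$, the total variation distance between the process of the points lying in $\mathcal I$ and the Poisson process with intensity $\nu$ is at most $\big(e^{2\beta}(1-2\alpha)^{-1/2}-1\big)^{1/2}$.
\end{lemma}

Let $v=2\ln n$ and $\rho=\rho_n$. Call a pair $i\ne j$ \emph{bad} if $|r_{ij}|>\rho$. Choose unit vectors $e_i\in\mathbb R^n$ with $\langle e_i,e_j\rangle=r_{ij}$ and a standard Brownian motion $W$ in $\mathbb R^n$. Put
\[
x_i^t=\langle e_i,W(v-t)\rangle,\qquad0\le t\le v.
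\]
Here $t$ is the remaining time, and we may take $x^0=\sqrt v\,Z$. Let $\mathcal F_t$ be generated by $W$ on $[0,v-t]$.

\begin{lemma}\label{L3}
Let $M(\rho_n)$ hold.
\begin{description}
\item[(i)] For $k=n^{o(1)}$ and $\varepsilon>0$, with probability at least $1-n^{-c}$,
\[
(1-\varepsilon)\sqrt v<Z_{(n-k)}\le Z_{(n)}<(1+\varepsilon)\sqrt v.
\]
\item[(ii)] For small $\varepsilon_0>0$ the expected number of bad pairs with $Z_i,Z_j\ge(1-\varepsilon_0)\sqrt v$ is at most $n^{-c}$.
\item[(iii)] If $t\to\infty$ and $t=o(v)$, then $\max_ix_i^0-\max_ix_i^t=t/2+o_P(t)$.
\item[(iv)] For every $\beta>1$, $\sum_i\exp(\beta\sqrt v\,(Z_i-Z_{(n)}))=O_P(1)$.
\end{description}
\end{lemma}

From here through the proof of Theorem \ref{T1}, except in the proofs of Lemmas \ref{L2} and \ref{L3}, the conditions of that theorem are assumed. By \eqref{mono} we may increase $k$ slowly and suppose that $k\to\infty$. Note that $\rho\le k^{-1/2}$. Put $\gamma=10^{-3}$ and $\varkappa=\gamma^4$, take $\varepsilon_0\le\varkappa$ as in Lemma \ref{L3}(ii), and set
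\[
s_0=\min\big(k^{1/5},\sqrt{\ln k\ln n}\big),\quad s=\gamma^3\ln k,\quad D=\gamma\ln k,\quad L=(1-\varepsilon_0)v .
\]
Then $\ln k=o(s_0)$, $s_0=o(v)$ and $\rho s_0\to0$.

For $m\in\mathbb R^n$ define the level $a=a(m)$ by
\[
\sum_{i=1}^nP_i=2k,\qquad P_i=\bPhi(d_i/\sqrt{s_0}),\qquad d_i=a-m_i .
\]
The function $a$ is monotone and commutes with a common shift of the coordinates, so it is 1-Lipschitz in the maximum norm. Let $\mathcal G$ be the set of $m$ such that
\begin{equation}\label{G}
|a-v|\le\varepsilon_0v/2,\qquad\sum_{i:\,|d_i-s_0|>\varkappa s_0/2}P_i\le k^{-100}.
\end{equation}
From now on $m_i=\max(x_i^{s_0},L)$. Let $\mathcal B$ be the event that $x_i^{s_0},x_j^{s_0}\ge L$ for some bad pair. By Lemma \ref{L3}(ii), $\PP(\mathcal B)\le n^{-c}$. Finally, put $\Omega_0=\{m\in\mathcal G\}\setminus\mathcal B$ and
\[
J=\{i:|d_i-s_0|\le\varkappa s_0\},\qquad S=\{i\in J:x_i^{2s}\ge a-D\}.
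\]

\begin{lemma}\label{L4}
The number of indices $i$ with $x_i^0>a$ is $2k(1+o_P(1))$. W.h.p. all of them belong to $S$, $\max_ix_i^0\le a+2\ln k$, $|S|\le k^{11/10}$, and $\Omega_0$ occurs.
\end{lemma}

The next two statements are the main steps. Here $\Sigma_S=(r_{ij})_{i,j\in S}$.

\begin{proposition}\label{P1}
W.h.p. $\Sigma_S\succeq I/2$.
\end{proposition}

\begin{proposition}\label{P2}
Let $\psi_y(x)=\big(\frac{a+y}{v}-\frac{a+y-x}{s}\big)\varphi_s(a+y-x)$. Then
\[
\frac1k\int_0^{2\ln k}e^{(1+\varkappa)y}\,\E\Big[\Big(\sum_{i\in S}\psi_y(x_i^s)\Big)^2+\sum_{i\in S}\varphi_s(a+y-x_i^s)^2;\ \Omega_0\Big]\,dy\to0 .
\]
\end{proposition}

\subsection{Proof of Lemma \ref{L2}.}

It suffices to compare the counts $N_j$ in the cells of a finite partition of $\mathcal I$ into intervals. Let $f_{ij}$ and $\nu_j$ be the integrals of $f_i$ and $\nu$ over the cells. By the Cauchy--Schwarz inequality, passing to cells does not increase $\alpha$ or $\beta$. The function
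\[
\prod_j(1+z_j/\sqrt{\nu_j})^{N_j}e^{-z_j\sqrt{\nu_j}}=\sum_{\mathbf l}C_{\mathbf l}(N)\frac{z^{\mathbf l}}{\sqrt{\mathbf l!}}
\]
generates the Charlier polynomials $C_{\mathbf l}$, which form an orthonormal basis for the product Poisson law. Its expectation under the true law is
\[
\Psi(z)=e^{w}\prod_i(1+w_i)e^{-w_i},\qquad w_i=\sum_j\frac{f_{ij}z_j}{\sqrt{\nu_j}},\qquad w=\sum_iw_i-\sum_jz_j\sqrt{\nu_j}.
\]
Let the $z_j$ be independent standard complex Gaussian variables. By Parseval's identity, the second moment of the likelihood ratio under the Poisson law equals $\E|\Psi(z)|^2$. Since $|(1+w_i)e^{-w_i}|^2\le e^{|w_i|^2}$, it is at most
\[
\big(\E e^{4\operatorname{Re}w}\big)^{1/2}\big(\E e^{2\sum|w_i|^2}\big)^{1/2}\le e^{2\beta}(1-2\alpha)^{-1/2}.
\]
Here we used that $\E|w|^2\le\beta$ and that the quadratic form $\sum|w_i|^2$ has trace at most $\alpha$. The total variation distance is at most the square root of the $\chi^2$ divergence. $\blacksquare$

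\subsection{Proof of Lemma \ref{L3}.}

\emph{(i)} The upper bound is a union bound. For the lower bound, choose greedily at least $n/N_n(\varepsilon')$ indices with pairwise $|r_{ij}|\le\varepsilon'$. Split them into $k+1$ groups of size $n^{1-o(1)}$. By the Sudakov--Fernique inequality, the maximum of each group has mean at least $(\sqrt{1-\varepsilon'}-o(1))\sqrt v$. Take $\varepsilon'$ small and apply Gaussian concentration to each group.

\emph{(ii)} For $z>0$ we have $\PP(Z_i,Z_j\ge z)\le\exp(-z^2/(1+r_{ij}))$. Let $r_*=\sup_n\max_{i\ne j}|r_{ij}|$. The expected number is at most
\[
N_n(\varepsilon)\,n^{1-2(1-\varepsilon_0)^2/(1+r_*)}+n^{2-\theta-2(1-\varepsilon_0)^2/(1+\varepsilon)}.
\]
Both exponents are negative for small $\varepsilon$ and $\varepsilon_0$.

\emph{(iii)} Put $\lambda=(1-t/v)^{-1/2}$, so that $\lambda x^t$ has the law of $x^0$. Let $\Psi$ be 1-Lipschitz in the maximum norm. Then $\Psi(x^0)$ is a $\sqrt v$-Lipschitz function of $W(v)/\sqrt v$. Its Hermite expansion and the inequality $1-\lambda^{-j}\le j(1-\lambda^{-1})$ give
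\begin{equation}\label{dir}
\E\big(\Psi(x^0)-\Psi(\lambda x^t)\big)^2\le2(1-\lambda^{-1})v\le2t .
\end{equation}
By (i), $(\lambda-1)\max_ix_i^t=t/2+o_P(t)$. It remains to take $\Psi=\max$.

\emph{(iv)} Take $\Psi(x)=\beta^{-1}\ln\sum e^{\beta x_i}$ and a large fixed $t$. Then $\Psi(\lambda x^t)\le\Psi(x^t)+t/2+o_P(1)$. Since $\beta>1$, \eqref{dir} yields
\begin{equation}\label{gain}
\limsup_n\PP\big(\Psi(x^0)-\Psi(x^t)>\beta t/2-1\big)\le C_\beta/t .
\end{equation}
Let $\mu_i=e^{\beta x_i^t}/\sum_je^{\beta x_j^t}$. Given $\mathcal F_t$, the variable $\exp(\beta\Psi(x^0)-\beta\Psi(x^t)-\beta^2t/2)$ has mean 1 and variance
\[
\sum_{i,j}\mu_i\mu_j(e^{\beta^2tr_{ij}}-1)\le e^{\beta^2t\varepsilon}-1+e^{\beta^2t}N_n(\varepsilon)\max_i\mu_i .
\]
Choose $\varepsilon$ and then $\eta>0$ so that this is at most $1/8$ whenever $\max\mu_i\le\eta$. In that case the variable exceeds $1/2$ with conditional probability at least $1/2$, and then the event in \eqref{gain} occurs. Hence $\limsup\PP(\max\mu_i\le\eta)\le2C_\beta/t$. The sum in (iv) is stochastically smaller than $1/\max\mu_i$, and $t$ is arbitrarily large. $\blacksquare$

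\subsection{Proof of Lemma \ref{L4}.}

Write $\E_0,\PP_0$ for conditioning on $\mathcal F_{s_0}$. We first show that $m\in\mathcal G$ w.h.p. Let $m^*=\max m_i=v+o_P(v)$ and $\Lambda(b)=\sum_i\bPhi((b-m_i)/\sqrt{s_0})$. Fix $\eta\in(0,1/8)$.

Since $\PP_0(\max x_i^0>b)\le\Lambda(b)$, Lemma \ref{L3}(iii) shows that $\Lambda(m^*+(\frac12-\eta)s_0)\ge\frac12$ w.h.p. Moreover, $-(\ln\Lambda)'\ge\frac14$ to the right of $m^*+s_0/4$, and $\Lambda(m^*+\sqrt{vs_0})\le1$. As $\ln k=o(s_0)$, w.h.p.
\[
m^*+(\tfrac12-2\eta)s_0\le a\le m^*+\sqrt{vs_0}.
\]
This gives the first condition in \eqref{G}. In the second, the indices with $m_i=L$ contribute at most $n\exp(-\varepsilon_0^2v^2/8s_0)\le1/n$. For the others take $\beta=1+\eta$ and write
\[
P_i\le e^{-d_i^2/2s_0}=e^{-\beta d_i+\beta^2s_0/2}\,e^{-(d_i-\beta s_0)^2/2s_0}.
\]
For $\eta<\varkappa/2$, Lemma \ref{L3}(iv), applied with an exponent between 1 and $\beta$, bounds their contribution by $O_P(1)\exp(3\eta s_0-(\varkappa/2-\eta)^2s_0/2)$. This is $o_P(k^{-100})$ if $\eta$ is small. Hence $\PP(\Omega_0)\to1$.

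We record some estimates that need only $|a-v|\le\varepsilon_0v/2+1$. For $i\in J$ we then have $m_i=x_i^{s_0}>L$ and $P_i=\PP_0(x_i^0>a)$, and for $y\ge0$
\begin{equation}\label{basic}
e^{-s_0}\le P_i\le e^{-s_0/3},\qquad\varphi_{s_0}(d_i+y)\le2P_ie^{-(1-\varkappa)y}.
\end{equation}
In particular $|J|\le2ke^{s_0}=n^{o(1)}$.

Outside $\mathcal B$ the set $J$ contains no bad pair. Take a fixed number $j$ of distinct indices $i\in J$ and a time $t<s_0$. Let $\xi_i\in[0,1]$ be functions of $x_i^t$ with $\E_0\xi_i\le u_i$, where $u_i\ge e^{-2s_0}$. Since $\rho s_0\to0$, Lemma \ref{L1}(i) with $p=1+j\rho$ gives
\begin{equation}\label{Q}
\E_0\prod\xi_i\le(1+o(1))\prod u_i .
\end{equation}

Now work on $\Omega_0$. By \eqref{G}, w.h.p. no index outside $J$ has $x_i^0>a$. The number of such indices in $J$ has conditional mean $2k-o(1)$ and, by \eqref{Q}, conditional variance $o(k^2)$. By \eqref{basic}, w.h.p. none of them has $x_i^0>a+2\ln k$.

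Put $\pi(y)=\min(1,e^{2y})$ and, for $i\in J$ and $2s\le t\le s_0$,
\[
p_i(t)=\E\big[\pi(x_i^{2s}-a+D)\mid\mathcal F_t\big].
\]
The $\PP_0$-density of $x_i^{2s}-a$ at $y\in\mathbb R$ is $\varphi_{s_0-2s}(d_i+y)\le CP_ie^{-by}$, where $b=d_i/(s_0-2s)\in[\frac12,\frac32]$. Therefore
\begin{equation}\label{pbar}
\E_0p_i(t)\le\bar p_i:=k^{2\gamma}P_i,\qquad\sum_{i\in J}\bar p_i\le K:=2k^{1+2\gamma}.
\end{equation}
Since $p_i(2s)=1$ on $S$, we have $\E_0|S|\le K$, so $|S|\le k^{11/10}$ w.h.p. If $i\in J\setminus S$, then $a-x_i^{2s}=D+y$ with $y>0$, and
\begin{equation}\label{far}
\exp\big(-(a-x_i^{2s})^2/6s\big)\le e^{-D^2/6s}e^{-Dy/3s}\le k^{-100}p_i(2s).
\end{equation}
The left side bounds $\PP(x_i^0>a\mid\mathcal F_{2s})$. Summing over $i$ and using \eqref{pbar} completes the proof. $\blacksquare$

\subsection{Proof of Proposition \ref{P1}.}

We condition on $\mathcal F_{s_0}$ and work on $\Omega_0$, where all bounds are uniform. Put $\eta=k^{-1/50}$.

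\emph{Step 1. Removing a subspace.} For a subspace $\mathcal H\subset\mathbb R^n$ write $e_i=w_i+e_i'$, where $w_i\in\mathcal H$ and $e_i'\perp\mathcal H$. Let $J_1=\{i\in J:|w_i|^2\le\eta/2\}$. Define a matrix on $J_1$ by $A_{ii}=0$ and $A_{il}=\langle e_i',e_l'\rangle$ for $i\ne l$. Then $A\succeq-I$ and $|A_{il}|\le\rho+\eta/2\le\eta$. We find $\mathcal H$ such that
\begin{equation}\label{rows}
\sum_{i\in J\setminus J_1}\bar p_i\to0,\qquad\sum_{l\in J_1}\bar p_lA_{il}^2\le\eta^2\quad(i\in J_1).
\end{equation}

If $\rho\le k^{-3/5}$, then $K\rho^2\le\eta^2$ and we take $\mathcal H=\{0\}$.

Otherwise \eqref{main} gives $k^{2/5}<k\rho=o(\ln n)$, so $s_0=k^{1/5}$. Put $\mu_i=P_i/\sum_{l\in J}P_l$. Then $\bar p_i\le K\mu_i$ and $\mu_i\le e^{-s_0/3}$. Let $\mathcal H$ be spanned by the $K_1=\lceil K/\eta^2\rceil$ leading eigenvectors of $\sum_{i\in J}\mu_ie_ie_i^{\top}$. This matrix has trace 1, so its norm on $\mathcal H^\perp$ is at most $1/K_1$. This gives the second part of \eqref{rows}.

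For the first part let
\[
c_{il}=\langle w_i,w_l\rangle,\qquad\ell=\lceil k^{1/10}\rceil,\qquad\beta=\Big(\sum_{i,l\in J}\mu_i\mu_lc_{il}^{2\ell}\Big)^{1/2\ell}.
\]
By Schur's product theorem, the matrix with entries $c_{il}^{2\ell-1}(r_{il}-c_{il})$ is positive semidefinite. Therefore
\[
\beta^{2\ell}\le\sum_{i,l}\mu_i\mu_lc_{il}^{2\ell-1}r_{il}\le\rho\beta^{2\ell-1}+e^{-s_0/3}.
\]
If $\beta>2\rho$, it follows that $\beta\le2e^{-s_0/6\ell}$, which contradicts $\rho>k^{-3/5}$. So $\beta\le2\rho$.

The operator $\sum\mu_iw_i^{\otimes\ell}(w_i^{\otimes\ell})^\top$ has Hilbert--Schmidt norm $\beta^\ell$. Its rank is at most $\binom{K_1+\ell-1}{\ell}\le(2eK_1/\ell)^\ell$. Hence its trace satisfies
\[
\sum_{i\in J}\mu_i|w_i|^{2\ell}\le\big(2\rho\sqrt{2eK_1/\ell}\big)^\ell\le(Ck^{-0.029})^\ell\le(\eta/4)^\ell .
\]
By Markov's inequality $\sum_{J\setminus J_1}\bar p_i\le K2^{-\ell}\to0$, which proves \eqref{rows}.

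\emph{Step 2. The drift of the negative spectrum.} Put $q=200$ and $s_1=20\ln k$. For $2s\le t\le s_1$ consider the matrix on $J_1$
\[
B=\diag(p_i(t))^{1/2}A\,\diag(p_i(t))^{1/2}.
\]
Let $B_-\succeq0$ be its negative part, and $\Theta(t)=\tr B_-^q$.

Let $H$ be a diagonal matrix. Let $\lambda_\alpha$ be the eigenvalues of $B$, and $H_{\alpha\alpha'}$ the entries of $H$ in an orthonormal eigenbasis of $B$. For $f\in C^2$,
\begin{multline}\label{second}
\frac{d^2}{du^2}\Big|_{u=0}\tr f\big((I+uH)^{1/2}B(I+uH)^{1/2}\big)\\
=\sum_{\alpha,\alpha'}\frac{f'(\lambda_\alpha)-f'(\lambda_{\alpha'})}{\lambda_\alpha-\lambda_{\alpha'}}\,\lambda_\alpha\lambda_{\alpha'}H_{\alpha\alpha'}^2,
\end{multline}
where the quotient means $f''$ at equal arguments. For monomials this follows by expanding $\tr(B+uHB)^j$. Polynomial approximation in $C^2$ gives the general case, and also shows that $\Theta$ is a $C^2$ function of the positive numbers $p_i$.

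Take $f(x)=\max(-x,0)^q$. Since $f$ is convex and vanishes on $[0,\infty)$, a term of \eqref{second} can be positive only if both eigenvalues are negative. If they are $-x$ and $-y$, the coefficient of $H_{\alpha\alpha'}^2$ is
\[
q\sum_{j=1}^{q-1}x^jy^{q-j}\le\tfrac12q^2(xy^{q-1}+x^{q-1}y).
\]
So \eqref{second} is at most $q^2\tr(HB_-HB_-^{q-1})$.

As $t$ decreases, $p_i$ is a martingale with $dp_i=p_i\sigma_i\langle e_i,dW\rangle$. Here $0\le\sigma_i\le2$, because $0\le\pi'\le2\pi$. The $j$th coordinate of $W$ corresponds to $H_j=\diag(\sigma_ie_{ij})$, and
\[
\sum_jH_jB_-H_j=\diag(\sigma_i)\,(\Sigma_{J_1}\circ B_-)\,\diag(\sigma_i).
\]
By It\^o's formula and H\"older's inequality for traces, the drift of $\Theta$ is at most
\begin{equation}\label{drift}
2q^2\,\|\Sigma_{J_1}\circ B_-\|_q\,\Theta^{1-1/q}.
\end{equation}
The stochastic integral has mean zero, since its integrand is bounded for fixed $n$.

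\emph{Step 3. Moments.} Put $\varrho_i=\sum_lp_lA_{il}^2$. Then $((B_-)_{ii})^2\le(B^2)_{ii}=p_i\varrho_i$. Separating the diagonal and using $p_i\le1$, we get
\[
\|\Sigma_{J_1}\circ B_-\|_q\le\Big(\sum_ip_i\varrho_i^{q/2}\Big)^{1/q}+\rho\Big(\sum_ip_i\varrho_i\Big)^{1/2}.
\]
For a fixed integer $j$, expand $\varrho_i^j$ and group equal indices. By \eqref{Q}, \eqref{pbar} and \eqref{rows}, a group of $j'$ equal indices contributes the factor $\sum_l\bar p_lA_{il}^{2j'}\le\eta^{2j'}$. Hence $\E_0p_i\varrho_i^j\le C\bar p_i\eta^{2j}$. In the same way $\E_0(\sum p_i)^j\le CK^j$. Consequently
\[
\E_0\Big(\sum p_i\varrho_i\Big)^{q/2}\le\Big(\E_0\big(\textstyle\sum p_i\big)^{q-1}\Big)^{1/2}\Big(\E_0\sum p_i\varrho_i^q\Big)^{1/2}\le CK^{q/2}\eta^q .
\]
Thus the $L^q(\PP_0)$ norm of $\|\Sigma_{J_1}\circ B_-\|_q$ is at most $C\eta(K^{1/q}+\rho\sqrt K)\le k^{-1/100}$.

At the initial time $s_1$ we use $B\succeq-\diag(p_i)$, which gives $\Theta(s_1)\le\sum p_i(s_1)^2$. Put $b=d_i/s_0\in[1-\varkappa,1+\varkappa]$. From $\pi(y)\le e^{by/2}$ we get $p_i(s_1)^2\le\exp(b(x_i^{s_1}-a+D)+b^2s_1/4)$. Since $e^{-d_i^2/2s_0}\le C\sqrt{s_0}\,P_i$,
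\[
\E_0p_i(s_1)^2\le\exp\big(-d_i^2/2s_0+bD-b^2s_1/4\big)\le k^{-4}P_i .
\]
By \eqref{drift}, the finite number $y^*=\sup_t\E_0\Theta(t)$ satisfies
\[
y^*\le2k^{-3}+Cs_1k^{-1/100}(y^*)^{1-1/q},
\]
so $y^*\to0$.

Hence w.h.p. $B\succeq-I/4$ at time $2s$. By \eqref{pbar} and \eqref{rows}, w.h.p. $S\subset J_1$. Since $p_i(2s)=1$ on $S$, we obtain $A_S\succeq-I/4$. Finally,
\[
\Sigma_S=(\langle w_i,w_l\rangle)_{i,l\in S}+\diag(1-|w_i|^2)+A_S\succeq I/2.\qquad\blacksquare
\]

\subsection{Proof of Proposition \ref{P2}.}

Fix $y\in[0,2\ln k]$. Introduce the cutoffs
\[
\chi=\big(1-\operatorname{dist}_\infty(m,\mathcal G)\big)_+,\qquad\chi_i=\min\big(1,(\varkappa s_0-|d_i-s_0|)_+\big),
\]
and let $J'=\{i\in J:|d_i-s_0|\ge\varkappa s_0-1\}$. If $\chi>0$, the numbers $a$ and $d_i$ differ by at most 1 and 2 from those of a point of $\mathcal G$. So \eqref{basic} applies, and $\sum_{J'}P_i\le Ck^{-100}$. Put
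\[
z_i=a+y-x_i^s,\quad U_i=\Big(1+\frac{|z_i|}s\Big)\varphi_s(z_i)\le1,\quad U=\sum_{i\in J}U_i,\quad Q=\sum_{i\in J}U_i^2 .
\]

Let $\chi>0$ and $i\in J$. For $f\ge0$,
\[
\E_0[\varphi_s(z_i)f(z_i)]=\varphi_{s_0}(d_i+y)\,\E f(\zeta),
\]
where $\zeta$ is normal with mean $s(d_i+y)/s_0\in[0.99s,2s]$ and variance at most $s$. In particular $\PP(\zeta<s/2)\le e^{-s/10}$, while $(1+z/s)^2\varphi_s(z)\le Ce^{-s/8}$ for $z\ge s/2$. Thus
\[
\E_0U_i\le CP_ie^{-(1-\varkappa)y},\qquad\E_0U_i^2\le CP_ie^{-(1-\varkappa)y}e^{-s/10}.
\]
On $\{\chi>0\}\setminus\mathcal B$, \eqref{Q} now gives $\E_0U^3\le Ck^3$ and
\begin{multline}\label{err}
\E_0\big[(\rho^2+\rho/v)U^2+Q\big]\le C\mathcal E(y),\\
\mathcal E(y):=k^2(\rho^2+\rho/v)e^{-2(1-\varkappa)y}+k^{1-\gamma^3/10}e^{-(1-\varkappa)y}.
\end{multline}
Note that $\mathcal E(y)\ge k^{-2}$.

Regard $x^{s_0}$ and $x^s$ as linear functions of a standard Gaussian vector in $\mathbb R^{2n}$. Put $\partial_lf=\langle\nabla f,\nabla x_l^s\rangle/v$, so that
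\[
\partial_lx_i^s=(1-s/v)r_{il},\qquad\partial_lx_i^{s_0}=(1-s_0/v)r_{il}.
\]
Let $f_i=\chi\chi_i\varphi_s(z_i)$ and $V=v^{-1}\sum f_i\nabla x_i^s$. This field is bounded and Lipschitz. We have $\delta(V)=\sum_i(f_ix_i^s/v-\partial_if_i)$, and Lemma \ref{L1}(ii) gives
\begin{equation}\label{iso}
\E\,\delta(V)^2=\E\sum_{i,l}\Big(\frac{v-s}{v^2}\,r_{il}f_if_l+\partial_lf_i\,\partial_if_l\Big).
\end{equation}
On $\{\chi=0\}$ all these expressions vanish a.s. Put $\theta_l=|\partial_l\chi|+|\partial_la|\le2$. By the product rule, a.s. on $\{\chi>0\}$,
\[
|\partial_lf_i|\le C\,\mathbf 1_{i\in J}\,U_i(|r_{il}|+\theta_l).
\]
Since $\big(x_i^s/v-(1-s/v)z_i/s\big)\varphi_s(z_i)=\psi_y(x_i^s)$, we also have
\begin{equation}\label{dV}
\Big|\delta(V)-\chi\sum_i\chi_i\psi_y(x_i^s)\Big|\le C\sum_{i\in J}U_i\theta_i+C\sum_{i\in J'}U_i .
\end{equation}

Locally, $\chi$ and $a$ are 1-Lipschitz in the maximum norm of those coordinates $x_j^{s_0}$ that are at least $L$. By duality, the gradient of each has the form $\sum_j\mu_j\nabla x_j^{s_0}$, where the sum is over such $j$ and $\sum|\mu_j|\le1$. Outside $\mathcal B$ such an index forms no bad pair with an index in $J$. Therefore
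\[
\sum_{l\in J}U_l\theta_l\le2(\rho U+\sqrt Q).
\]
On $\{\chi>0\}\setminus\mathcal B$ the sum in \eqref{iso} is thus at most
\[
\frac{\rho U^2}v+CQ+C\Big(\sum_{l\in J}U_l(\rho+\theta_l)\Big)^2\le C\big[(\rho^2+\rho/v)U^2+Q\big].
\]
On $\{\chi>0\}\cap\mathcal B$ it is at most $C|J|^2=n^{o(1)}$, and $\PP(\mathcal B)\le n^{-c}$. By \eqref{err}, $\E\,\delta(V)^2\le C\mathcal E(y)$.

Let $U'$ be the sum of $U_i$ over $J'\cup(J\setminus S)$. On $\Omega_0$ we have $\chi=1$ and $|\psi_y(x_i^s)|\le2U_i$, so \eqref{dV} gives
\[
\Big|\sum_{i\in S}\psi_y(x_i^s)\Big|\le|\delta(V)|+C(\rho U+\sqrt Q+U').
\]
Since $U_i\le C\varphi_{2s}(z_i)$, we have $\E[U_i\mid\mathcal F_{2s}]\le C\varphi_{3s}(a+y-x_i^{2s})$. By \eqref{far}, \eqref{pbar} and the bound on $\sum_{J'}P_i$, we get $\E_0U'\le k^{-98}$. Hence
\[
\E_0U'^2\le(\E_0U'\,\E_0U^3)^{1/2}\le\mathcal E(y).
\]
So the expectation in Proposition \ref{P2} is at most $C\mathcal E(y)$. Finally, by \eqref{main} and $4\varkappa<\gamma^3/10$,
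\[
\frac1k\int_0^{2\ln k}e^{(1+\varkappa)y}\mathcal E(y)\,dy\le Ck\Big(\rho^2+\frac\rho v\Big)+2k^{4\varkappa-\gamma^3/10}\ln k\to0.\qquad\blacksquare
\]

\subsection{Proof of Theorem \ref{T1}.}

The event $\Omega_1=\Omega_0\cap\{|S|\le k^{11/10},\ \Sigma_S\succeq I/2\}$ belongs to $\mathcal F_{2s}$. It occurs w.h.p. by Lemma \ref{L4} and Proposition \ref{P1}. On $\Omega_1$, after extending the probability space, we can write
\[
x_i^0=Y_i+\sqrt s\,\xi_i,\qquad i\in S.
\]
Here, given $\mathcal F_{2s}$, the vector $Y$ is Gaussian with mean $(x_i^{2s})_{i\in S}$ and covariance $s(2\Sigma_S-I)$, and the $\xi_i$ are i.i.d. standard normal and independent of $Y$. Given $\mathcal F_{2s}$ and $Y$, the points $x_i^0$, $i\in S$, are independent with densities $f_i=\varphi_s(\cdot-Y_i)$. Put $\lambda=\sum_{i\in S}f_i$.

We compare $Y$ with $x^s$. Given $\mathcal F_{2s}$, the variables $Y_i$ and $x_i^s$ have the same law, while the correlations between distinct coordinates are $2r_{il}$ and $r_{il}$ respectively. Let $\Gamma_j=(r_{il}^j\mathbf 1_{i\ne l})_{i,l\in S}$. Then
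\[
I+2^j\Gamma_j\preceq4(I+\Gamma_j),\qquad j\ge1 .
\]
For $j\le2$ this holds because $I+\Gamma_j\succeq0$. For $j\ge3$ it holds because $\|2^j\Gamma_j\|\le|S|(2\rho)^3\le1/2$. The two matrices $I+2^j\Gamma_j$ and $I+\Gamma_j$ are the covariance matrices of the $j$th normalized Hermite polynomials of the standardized coordinates of $Y$ and $x^s$. Expanding in these polynomials, we get on $\Omega_1$
\[
\E\Big[\Big(\sum_{S}\psi_y(Y_i)\Big)^2\Bigm|\mathcal F_{2s}\Big]\le4\,\E\Big[\Big(\sum_S\psi_y(x_i^s)\Big)^2\Bigm|\mathcal F_{2s}\Big].
\]
Let $g=\varphi_v$ and $\mathcal I=[a,a+2\ln k]$. The sum $\sum_S\psi_y(Y_i)$ is the value of $g\cdot(\lambda/g)'$ at $a+y$. So Proposition \ref{P2} yields
\begin{equation}\label{small}
\frac1k\int_{\mathcal I}e^{(1+\varkappa)(x-a)}\Big(g^2\big((\lambda/g)'\big)^2+\sum_Sf_i^2\Big)dx\xrightarrow{P}0 .
\end{equation}

Let $\nu=c_*g$, where the random constant $c_*$ is defined by $\int_{\mathcal I}\nu=\int_{\mathcal I}\lambda$. The number of points $x_i^0$, $i\in S$, in $\mathcal I$ has conditional mean $\int_{\mathcal I}\lambda$, and its conditional variance does not exceed this mean. By Lemma \ref{L4}, $\int_{\mathcal I}\nu=2k(1+o_P(1))$.

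On $\mathcal I$ we have $1-\varkappa\le-g'/g\le1+\varkappa$. Hence w.h.p. $\nu(x)\ge\frac k2e^{-(1+\varkappa)(x-a)}$ there. If $u(a)=0$, integration by parts gives
\[
\int_{\mathcal I}u^2g\le-2\int_{\mathcal I}u^2g'\le4\int_{\mathcal I}uu'g,
\]
and so $\int_{\mathcal I}u^2g\le16\int_{\mathcal I}u'^2g$. Since $c_*$ minimizes $\int_{\mathcal I}(\lambda/g-c)^2g$ over $c$, it follows that
\[
\int_{\mathcal I}\frac{(\lambda-\nu)^2}\nu\le16\int_{\mathcal I}\frac{g^2((\lambda/g)')^2}{\nu}.
\]
By \eqref{small}, both quantities $\alpha$ and $\beta$ of Lemma \ref{L2} tend to zero in probability. Also $\int_{a+2\ln k}^\infty\nu=O_P(k^{1-2(1-\varkappa)})\to0$.

Lemmas \ref{L2} and \ref{L4} now describe the conditional law of the process of all points $x_i^0>a$, $i\le n$. It is within $o_P(1)$, in total variation, of the Poisson process with intensity $c_*g$ on $(a,\infty)$.

W.h.p. this Poisson process has more than $k$ points. Given their number, the map $x\mapsto-\ln\bPhi(x/\sqrt v)$ turns them into i.i.d. standard exponential variables shifted by a constant. By R\'enyi's representation, their top $k$ normalized spacings are i.i.d. standard exponential and independent of the $(k+1)$th largest point. After averaging, the law of $(\tau,E_1,\ldots,E_k)$ is within $o(1)$ of a law $\mu_n\otimes\mathrm{Exp}(1)^{\otimes k}$. Thus $\Delta_{k,n}\to0$. $\blacksquare$

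\subsection{Proof of Theorem \ref{T2}.}

Write $r=r_n$. By assumption, $\rho=\sup_{j\ge\sqrt n}r_j\asymp r$ and all $r_{il}\ge cr$. Iterating $r_n\ge r_{\lceil\sqrt n\rceil}/C$ gives $r\ge(\ln n)^{-C'}$. Hence $kr/\ln n=O(1)$ implies $k=n^{o(1)}$, and sufficiency in (i) follows from Theorem \ref{T1}. Under $H_0$ we have $R_{k,n}=(E_1+\ldots+E_k)/k$, so $\Delta_{k,n}\to0$ and $k\to\infty$ imply \eqref{clt}. In (ii) we have $r/\ln n=O(r^2)$, so sufficiency follows there too.

For necessity assume $H_0$ and, for the moment, $k\to\infty$ and $k=n^{o(1)}$. Write $Z_i=\langle e_i,\omega\rangle$. Let $\widetilde H$ equal $-\ln\bPhi$ on $[\sqrt v/2,2\sqrt v]$ and continue it along its tangents outside this interval. Put
\[
y_i=\big(\widetilde H(Z_i)-\widetilde H(Z_{(n-k)})\big)_+,\qquad V=\sum_i\frac{y_i}{\widetilde H'(Z_i)}\,e_i .
\]
Let $\Omega_2$ be the event that the $k+1$ largest $Z_i$ lie in $(\sqrt v/2,2\sqrt v)$ and their indices contain no bad pair. By Lemma \ref{L3}, $\PP(\Omega_2^c)\le n^{-c}$. Each fixed moment of $|V|$, $\|\nabla V\|_2$ and $|\delta(V)|$ is $n^{o(1)}$. So $\Omega_2^c$ contributes $o(1)$ to all expectations below.

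On $\Omega_2$ let $\mathcal T$ be the set of indices of the $k$ largest values, and let $j$ be the index of $Z_{(n-k)}$. Since $(1/h)'(z)=z/h(z)-1$, for $i\in\mathcal T$ we have
\[
\nabla\frac{y_i}{h(Z_i)}=\alpha_ie_i-\beta_ie_j,\qquad\alpha_i=1+y_i\Big(\frac{Z_i}{h(Z_i)}-1\Big),\qquad\beta_i=\frac{h(Z_j)}{h(Z_i)}.
\]
Here $y_i\le Cv$, $|\alpha_i|\le C$ and $c\le\beta_i\le1$. It follows that
\begin{equation}\label{bias}
\delta(V)=k(R_{k,n}-1)+\sum_{i\in\mathcal T}\beta_ir_{ij},\qquad\sum_{i\in\mathcal T}\beta_ir_{ij}\asymp kr .
\end{equation}
Further,
\[
\tr\big((\nabla V)^2\big)=\sum_{i,l\in\mathcal T}(\alpha_ir_{il}-\beta_ir_{jl})(\alpha_lr_{il}-\beta_lr_{ji})\le C(k+k^2r^2).
\]
Also $|V|^2\le C\sum y_i+C(r/v)(\sum y_i)^2$, where $\sum y_i\le k+|\delta(V)|$ by \eqref{bias}. Substitute these bounds in Lemma \ref{L1}(ii) and absorb the terms containing $\delta(V)$ into the left side. We obtain
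\begin{equation}\label{mom}
\E\,\delta(V)=0,\qquad\E\,\delta(V)^2\le C(k+k^2r^2+k^2r/v).
\end{equation}

\emph{(ii)} Suppose that \eqref{clt} holds along a subsequence on which $r\ln n\ge c$ and $kr^2\ge c$. By \eqref{mom}, $\delta(V)/kr$ is centered and bounded in $L^2$. So all its limit laws are centered. By \eqref{bias}, w.h.p. $\delta(V)/kr\ge(R_{k,n}-1)/r+c$. But every limit law of $(R_{k,n}-1)/r$ is centered normal, possibly degenerate. This is a contradiction.

\emph{(i)} Suppose that $\Delta_{k,n}\to0$ while $kr^2+kr/\ln n\ge c$ along a subsequence. By \eqref{mono} we may decrease $k$ so that $kr^2+kr/\ln n\asymp1$. Then $k\to\infty$, $k=n^{o(1)}$, and \eqref{clt} holds. The argument for (ii) forces $r\ln n\to0$ along the subsequence. Hence $k\asymp\ln n/r$ and $kr=o(\sqrt k)$. Put $\varsigma=\sqrt{r\ln n}\to0$.

For $t=\ln(n/k)+O(1)$, the count $N=\#\{i:T_i>t\}$ has mean $ne^{-t}$. By Lemmas \ref{L1}(i) and \ref{L3}(ii),
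\[
\E N(N-1)\le n^2e^{-2t/(1+\rho)}+o(1).
\]
Hence $\operatorname{Var}N\le C(k+k^2\varsigma^2)\le Ck^2\varsigma^2$. Chebyshev's inequality gives $\tau=\ln(n/k)+O_P(\varsigma)$. Let
\[
f=\arctan\frac{\widetilde H(Z_{(n-k)})-\ln(n/k)}{\varsigma}.
\]
On $\Omega_2$,
\[
\langle V,\nabla f\rangle=\frac{\varsigma^{-1}\sum_{i\in\mathcal T}y_i\beta_ir_{ij}}{1+(\tau-\ln(n/k))^2/\varsigma^2}\ge0 .
\]
With probability at least $1/2$ this exceeds $ckr/\varsigma\asymp\sqrt k$. By Lemma \ref{L1}(ii), $\E[\delta(V)f]\ge c\sqrt k$.

On the other hand, by \eqref{bias} and \eqref{mom}, $\delta(V)/\sqrt k$ is bounded in $L^2$ and equals $\sqrt k(R_{k,n}-1)+o_P(1)$. Since $\Delta_{k,n}\to0$, it is asymptotically independent of the bounded variable $f$. Hence $\E[\delta(V)f]=o(\sqrt k)$, a contradiction. $\blacksquare$

\subsection{Proof of Theorem \ref{T3}.}

\emph{(i)} Put $\Lambda=-\ln\overline F$, $\Lambda_0=-\ln\overline{F_0}$ and $q=X_{(n-k)}$. Let $y_i$ and $y_i^0$, $i\le k$, be the increments of $\Lambda$ and $\Lambda_0$ between $q$ and $X_{(n-i+1)}$. Then $R_{k,n}$ is the mean of the $y_i^0$. Denote the mean of the $y_i$ by $R^*$.

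By Theorem \ref{T1}, $\sqrt k(R^*-1)\xrightarrow{d}N(0,1)$, which gives \eqref{clt}. By the same theorem, w.h.p. at least $k/3$ of the $y_i$ exceed 1. By Lemma \ref{L3}(i), $\tau=\Lambda(q)=(1+o_P(1))\ln n$, so $q\to\infty$ in probability.

Under $B(F_0,F)$ we have $R_{k,n}\ge R^*/(1-\varepsilon)$ w.h.p. Under $B(F,F_0)$ we have $R_{k,n}\le(1-\varepsilon)R^*$ w.h.p. This proves consistency against $H_1$.

Under $H_1'$ we have $\Lambda_0(q)\le\tau/b$ w.h.p. The conditions $C(F_0,F)$ and $C(F,F_0)$ then give, respectively,
\[
y_i^0\ge y_i+\varepsilon\ln\Big(1+\frac{by_i}\tau\Big),\qquad y_i^0\le y_i-\varepsilon\ln\Big(1+\frac{y_i}\tau\Big).
\]
In both cases $|R_{k,n}-R^*|\ge c/\ln n$ w.h.p. So the test is consistent if $k/\ln^2n\to\infty$.

\emph{(ii)} If $r_n\ln n\to0$, choose $k$ with $\ln^2n=o(k)$ and $k=o(\ln n/r_n)$. Then $k=n^{o(1)}$ and \eqref{main} holds, so (i) applies.

Conversely, let $r_n\ln n\ge c$ along a subsequence, and let \eqref{clt} hold. The proof of Theorem \ref{T2}(ii) shows that $kr_n^2\to0$, and hence $k=o(\ln^2n)$, along this subsequence. Define $F$ by $\Lambda=\Lambda_0-\frac12\ln(1+\Lambda_0)$. It satisfies $C(F_0,F)$ with $\varepsilon=1/4$, and $\Lambda\ge\Lambda_0/2$. So it belongs to $H_1'$. For this $F$ we have $R_{k,n}=R^*(1+O_P(1/\ln n))$, and $R^*$ has the law of $R_{k,n}$ under $H_0$. Therefore $\sqrt k(R_{k,n}-1)\xrightarrow{d}N(0,1)$ along the subsequence, and the test is not consistent against $F$. $\blacksquare$

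\end{document}
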